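\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sym}{Sym}

\title{Moments of Bounded Order and Clustering of Log-Concave Measures in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a log-concave measure on $\R^n$ with bounded covariance is determined, up to Wasserstein distance $\varepsilon\sqrt n$, by its moments of order at most $d$, where $d$ depends on $\varepsilon$ but not on $n$. No smoothness or strong convexity is assumed, and the result is stable under perturbation of the cumulants. The main step is to show that under any such measure, every $1$-Lipschitz map from $\R^n$ to itself is within $\varepsilon\sqrt n$ of a polynomial map whose degree is independent of $n$. It follows that the Gaussian kernel distinguishes any two such measures at distance $\Omega(\sqrt n)$ from polynomially many samples. It also follows that a spectral algorithm clusters their mixtures exactly in polynomial time, with no assumption on how the components differ.
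\end{abstract}

\section{Introduction}

Guarantees for clustering high dimensional mixtures usually name in advance the statistic by which the components differ. For a long time this statistic was the mean. Following Dasgupta \cite{Das}, Vempala and Wang \cite{VW} showed that PCA clusters spherical Gaussians at a separation essentially independent of the dimension. Kannan et al.\ \cite{KSV} and Achlioptas and McSherry \cite{AM} extended this to log-concave components. The dependence on the number of components was later improved for distributions satisfying a Poincar\'e inequality \cite{KSS,LL}.

Cohen-Steiner and De Vitis \cite{CD} went one order higher. They designed a kernel that clusters concentrated distributions with a common mean, provided the covariance matrices are different enough. Boedihardjo and Xie \cite{BX} recently gave conditions on the first two moments under which a quadric separates two log-concave measures. But two such measures can be far apart while having the same mean and covariance, and \cite{CD} leaves open which cases positive kernels can handle. The underlying question is whether a large geometric difference between two high dimensional distributions must be visible in their low order moments.

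A positive answer is known for measures that resemble the Gaussian. Baliga \cite{Bal} considers measures whose log-density has bounded Hessian and whose Gaussian tilts all have bounded covariance. He proves that two of them with equal moments up to order $d$ are at Wasserstein distance $O(\sqrt n\,d^{-3/2})$. The related problem of approximating Lipschitz functions by polynomials, studied by Bizeul and Klartag \cite{BK}, has been solved for strongly log-concave measures \cite{GR}. The hypotheses of these theorems force subgaussian tails, and it is shown in \cite{GR} that for a log-concave measure, the Gaussian rate of approximation implies a log-Sobolev inequality. General log-concave measures, such as the uniform measure on a simplex, only obey exponential tail bounds. This is the borderline case of the moment problem: on the line, a density decaying like $\exp(-|x|/\log^2|x|)$ is not determined by all of its moments.

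In this paper, we answer the question for all log-concave measures. If two of them have bounded covariance and are at distance $\varepsilon\sqrt n$, then their cumulants of some order at most $d(\varepsilon)$ differ by $\Omega(\sqrt n)$. We deduce that their distance for the Gaussian kernel is at least inverse polynomial. We also obtain a polynomial time spectral algorithm that clusters their mixtures exactly.

As in \cite{KP,Bal}, the proof follows the measures along the heat flow, but it does not use the monotonicity of a Rayleigh quotient. Instead we show that, in a suitable limit, projection onto polynomials behaves as a conditional expectation. This comes from a decomposition of matrix valued polynomials into factors that satisfy Carleman's condition. The limit is taken by compactness, so we obtain no explicit bound on $d(\varepsilon)$.

Sections \ref{sec:main} to \ref{sec:clust} state the results, and the proofs follow. Constants in $O()$ and $\Omega()$ may depend on fixed parameters such as $\varepsilon$, the weights or a degree, but never on the dimension. We write $|\cdot|$ for the Euclidean norm of a vector or a tensor.

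\section{Log-concave measures in high dimensions}\label{sec:main}

A probability measure $\mu$ on $\R^n$ has Poincar\'e constant at most $P$ if $\Var_\mu f\le P\int|\nabla f|^2d\mu$ for all smooth $f$. We use two facts about a log-concave measure $\mu$. First, if its covariance is at most $I$, then its Poincar\'e constant is bounded by an absolute constant. This is the KLS conjecture, proved by Bizeul, Klartag and Lehec \cite{BKL} using a criterion of Song and Zhang. It is not needed if one assumes a Poincar\'e inequality instead of a covariance bound. Second, by \cite{CW}, polynomials $q$ of degree at most $d$ satisfy
\begin{equation}\label{eq:cw}
\|q\|_{L^r(\mu)}\le (Cr)^d\|q\|_{L^2(\mu)}\qquad (r\ge2)
\end{equation}
with $C$ an absolute constant.

The cumulant $\kappa_l(\mu)$ is the tensor of $l$-th derivatives at $0$ of $\Lambda_\mu(\theta)=\log\int e^{\theta\cdot x}d\mu(x)$. Thus $\kappa_1$ is the mean and $\kappa_2$ is the covariance. The cumulants of order at most $d$ and the moments of order at most $d$ determine each other. We denote by $W_2$ the quadratic Wasserstein distance.

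\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are an integer $d$ and a number $\delta>0$ such that the following holds in every dimension $n$. If $\mu$ and $\nu$ are log-concave probability measures on $\R^n$ with covariance at most $I$, and
$$|\kappa_l(\mu)-\kappa_l(\nu)|\le\delta\sqrt n\qquad\text{for } l=1,\dots,d,$$
then $W_2(\mu,\nu)\le\varepsilon\sqrt n$.
\end{theorem}

The scale $\sqrt n$ cannot be lowered for fixed $d$. Indeed, add to the Gaussian density on the line a small, smooth, compactly supported function orthogonal to the polynomials of degree at most $d$. The result is log-concave, and its $n$-th power has the same moments as the Gaussian up to order $d$, while being at distance $\Omega(\sqrt n)$ from it.

Concentration alone, which is the assumption made in \cite{CD}, would not suffice either. Let $G$ be the $n\times n/2$ incidence matrix of a bipartite graph of bounded degree in which every nonempty set of at most $cn$ rows has a unique neighbor \cite{SiSp}. If $\theta$ is uniform on the torus $\mathbb T^{n/2}$, then any $cn$ coordinates of $G\theta\in\mathbb T^n\subset\R^{2n}$ are independent and uniform. So $G\theta$ and the uniform measure on $\mathbb T^n$ share their moments up to order $cn$, and both have Poincar\'e constant $O(1)$. Yet they are at distance $\Omega(\sqrt n)$, because the $\eta\sqrt n$-neighborhood of the range of $G$ has measure at most $(C/\eta)^{n/2}(C\eta)^n$.

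\subsection{Lipschitz maps}

Theorem \ref{thm:main} rests on the following approximation result.

\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$ there is an integer $d$ such that the following holds in every dimension $n$. If $\mu$ is a log-concave probability measure on $\R^n$ with covariance at most $I$, and $g:\R^n\to\R^n$ is $1$-Lipschitz, then some polynomial map $p$ of degree at most $d$ satisfies
$$\int|g-p|^2d\mu\le\varepsilon^2n.$$
\end{theorem}

For example, let $X$ have law $\mu$ and let $Z$ be an independent standard Gaussian vector. The posterior mean of $X$ given $X+Z$ is a $1$-Lipschitz function of the log-concave vector $X+Z$. Hence polynomial denoisers of bounded degree attain the Bayes risk per coordinate up to any fixed accuracy, for every such prior.

\section{Positive definite kernels}\label{sec:ker}

Consider the Gaussian kernel $h(r)=\exp(-r^2/(2n))$, whose width is the one used in \cite{CD} to separate Gaussians with different centers. The associated kernel distance is given by
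$$D_h(\mu,\nu)^2=\iint h(|x-y|)\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
This single kernel detects every difference of order $\sqrt n$ between log-concave measures.

\begin{corollary}\label{cor:ker}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for large $n$. Let $\mu$ and $\nu$ be log-concave, with covariance at most $I$ and means of norm at most $\sqrt n$. If $W_2(\mu,\nu)>\varepsilon\sqrt n$, then $D_h(\mu,\nu)\ge n^{-C}$.
\end{corollary}

An empirical measure on $N$ points is at expected squared kernel distance at most $1/N$ from the true one. So the usual kernel two-sample test \cite{Gre} distinguishes such pairs from equal ones with polynomially many samples.

\section{Moment based clustering}\label{sec:clust}

We now consider a mixture of $k$ log-concave densities $\mu_1,\dots,\mu_k$ with covariance at most $I$ and weights bounded below by a constant. We only assume that $W_2(\mu_i,\mu_j)>\varepsilon\sqrt n$ for $i\ne j$. Let $d$ be given by Theorem \ref{thm:main}, and let $N=n^{2d+1}$.

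The algorithm looks for the polynomial that most violates the Poincar\'e inequality on the data. This is a generalized eigenvalue problem, of the kind used in Galerkin versions of spectral clustering \cite{CB}. Equivalently, it is kernel PCA for the polynomial kernel whose Hilbert norm is the empirical Dirichlet energy. The algorithm is first called with $U=\R^n$.

\begin{algorithm}[H]
\caption{MomentClustering($U$)}
\begin{algorithmic}
\STATE Sample the mixture until $N$ points fall in $U$, and let $\hat\pi$ be their empirical measure
\STATE Find $q$ of degree at most $d$ maximizing $\Var_{\hat\pi}q\,/\int|\nabla q|^2d\hat\pi$
\STATE If the maximum is at most $\log n$, output $U$ as a cell and return
\STATE Draw $N$ new points in $U$, and let $t$ be the midpoint of the largest gap between their values of $q$
\STATE Call the algorithm on $U\cap\{q\le t\}$ and on $U\cap\{q>t\}$
\end{algorithmic}
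\end{algorithm}

\begin{theorem}\label{thm:clust}
With probability tending to $1$ as $n\to\infty$, the algorithm uses $n^{O(d)}$ samples and arithmetic operations, and outputs $k$ cells that can be numbered so that
$$\mu_i(U_i)\ge1-\exp\big(-\Omega(n^{1/(2d^2)})\big)\qquad(i=1,\dots,k).$$
\end{theorem}

In particular, a further sample of any polynomial size is clustered without error, with probability tending to $1$. The number of components need not be known, and the exponent $d$ depends on $\varepsilon$ only.

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

After a translation and a dilation by an absolute constant, we may assume that $\mu$ is centered and has Poincar\'e constant at most $1$. Let $X$ have law $\mu$, let $Z$ be an independent standard Gaussian vector, and let $\mu_s$ be the law of $Y=X+\sqrt sZ$. Its Poincar\'e constant is at most $R^2=1+s$. Let $b_s$ be minus the gradient of its log-density. If $C_s$ is the covariance of $X$ given $Y$, then
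\begin{equation}\label{eq:hess}
\nabla b_s=\frac Is-\frac{C_s}{s^2},\qquad 0\le C_s\le sI,\qquad \E\tr C_s\le n,
\end{equation}
where $C_s\le sI$ is the Brascamp--Lieb inequality. The adjoint of the Jacobian in $L^2(\mu_s)$ sends a matrix field $J$ to the vector field $\nabla^*J=Jb_s-\sum_i\partial_iJe_i$.

Here is an outline. We transport $g$ along the heat flow, and find that its distance to polynomials tends to $0$ as $s\to\infty$. The rate at which this distance can decrease is governed by the distance from $\nabla^*J$ to polynomials, $J$ being the polynomial part of the Jacobian of $g$. The main point, Proposition \ref{prop:key}, is that the latter is no larger than the distance from $b_s=\nabla^*I$ to polynomials. As $b_s$ is itself Lipschitz, Gronwall's lemma then forces all these distances to vanish.

Until Section \ref{sec:heat}, $s>0$ is fixed and expectations refer to $\mu_s$.

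\subsection{Polynomials}

Tensors may have complex entries, and each of their indices, or \emph{legs}, ranges over $\{1,\dots,n\}$. For a tensor $T$ and a tensor field $F$ we use the normalized norms
$$\|T\|^2=|T|^2/n,\qquad\|F\|^2=\E|F|^2/n,$$
and $\langle\cdot,\cdot\rangle$ denotes the corresponding inner products.

Define the Appell polynomials $A_l$, with values in symmetric tensors of order $l$, by
$$e_\theta(x)=\exp\big(\theta\cdot x-\Lambda_{\mu_s}(\theta)\big)=\sum_l\theta^{\otimes l}[A_l(x)].$$
Here $T[A_l]$ is the contraction of the last $l$ legs of $T$ with $A_l$. A tensor valued polynomial can be written uniquely as $F=\sum_lT_l[A_l]$, with $T_l$ symmetric in these $l$ legs. We call them the \emph{inner} legs of the \emph{coefficient} $T_l$, and we call the other legs \emph{outer}. For $l\ge1$ we have $\E A_l=0$ and $\nabla(T_l[A_l])=T_l[A_{l-1}]$. Hence $T_l=\E\nabla^lF$, and iterating the Poincar\'e inequality as in \cite{LL} gives
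\begin{equation}\label{eq:appell}
\|T_l[A_l]\|\le R^l\|T_l\|.
\end{equation}
If $F$ has degree $k$, and $J$ is a matrix polynomial, then
\begin{equation}\label{eq:bern}
\|\nabla F\|^2\le\frac ks\|F\|^2,\qquad\|\nabla^*J\|^2\le\frac1s\|J\|^2+\|\nabla J\|^2.
\end{equation}
The first inequality follows from the Hermite expansion in $Z$ for fixed $X$. The second is Bochner's formula, applied to each row of $J$. So in bounded degree, $\|F\|$ is equivalent to the norm of the coefficients and $\nabla$, $\nabla^*$ are bounded, uniformly in $n$.

Let $K_{ab}=\E[A_a\otimes A_b]$, seen as an $n^a\times n^b$ matrix. By \eqref{eq:appell}, its operator norm is at most $R^{a+b}$. Expanding $e_\theta e_{\theta'}=e_{\theta+\theta'}\E[e_\theta e_{\theta'}]$ shows that if $F$ and $F'$ have coefficients $T_l$ and $T_l'$, the $l$-th coefficient of their product is
\begin{equation}\label{eq:prod}
\sum_{i+i'=l}\binom li\sum_{a,b}\Sym\big(T_{i+a}K_{ab}T'_{i'+b}\big).
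\end{equation}
In this formula $K_{ab}$ joins $a$ inner legs of the first tensor to $b$ inner legs of the second. The remaining inner legs are symmetrized, and the outer legs are contracted as in the product under consideration. Finally we set $c_a(F)=\E[F\otimes A_a]$, which equals $\sum_bK_{ab}T_b$ for a polynomial.

\subsection{Tensors in the limit}

We now consider an arbitrary sequence of measures $\mu$ as above, in arbitrary dimensions, and fix a free ultrafilter. Every tensor or field stands for a sequence with bounded norm. Norms and inner products stand for their limits along the ultrafilter, and sequences of norm $0$ are identified with $0$. This gives Hilbert spaces of tensors and of fields. The projection $\Pi_d$ onto polynomials of degree at most $d$ acts term by term. Degrees and orders are always constant along the sequence.

A \emph{cut} $\pi$ is a partition of the legs of a tensor $T$ into two nonempty sets. It turns $T$ into a matrix $T_\pi$. We write $\|T\|_{1,\pi}$ for the limit of its nuclear norm divided by $n$, and $[T]_\pi$ for the infimum of $\lim\|T_\pi\|_{op}$ over all sequences representing $T$. Let $[T]=\max_\pi[T]_\pi$. A tensor is
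\begin{itemize}
\item \emph{tame} if it has one representative with $\|T_\pi\|_{op}=O(1)$ for all cuts;
\item \emph{diffuse} if it lies in the closure of the space of tame tensors;
\item \emph{bounded} if it is diffuse and $[T]<\infty$.
\end{itemize}
For a bounded tensor, different cuts may require different representatives. Tensors with a single leg are all tame, and the others satisfy $\|T\|\le[T]$. A polynomial is tame, diffuse or bounded if its coefficients are.

A \emph{contraction} $TKT'$ joins some legs of $T$ to some legs of $T'$ through a matrix $K$ with $\|K\|_{op}=O(1)$. We require that each of the two tensors has at least one joined leg and at least one free leg. A \emph{$\pi$-product} is a contraction of two tame tensors along a single leg, with $K=I$, whose free legs form the two sides of $\pi$. Let $\mathcal E_\pi$ be the closed span of the $\pi$-products.

For $\lambda>0$, let $\clip_{\pi,\lambda}$ replace each singular value $t$ of $T_\pi$ by $\min(t,\lambda)$. This is the nearest point projection onto the convex set $\{[T]_\pi\le\lambda\}$, so it is $1$-Lipschitz.

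\begin{lemma}\label{lem:tame}
Contractions of tame tensors are tame. If $T$ is tame, then $T-\clip_{\pi,\lambda}T$ is a finite sum of $\pi$-products. If moreover $\|T\|_{1,\pi}<\infty$, then $T\in\mathcal E_\pi$.
\end{lemma}

\begin{proof}
Consider a cut of $TKT'$. We can name its sides left and right in such a way that $T$ has a free leg on the left and $T'$ has one on the right. The associated matrix is then a composition of three operators, each tensored with an identity: $T'$ from its right legs to its other legs, then $K$, then $T$ from its other legs to its left legs. Its norm is at most the product of their norms.

Let $U\Sigma V^*$ be the part of $T_\pi$ with singular values above $\lambda$. Its rank is $O(n)$, and
$$(T-\clip_{\pi,\lambda}T)_\pi=(T_\pi V)\,(\Sigma-\lambda)\Sigma^{-2}\,(U^*T_\pi).$$
Splitting the singular values into groups of at most $n$ gives the second claim. The third follows from $\|\clip_{\pi,\lambda}T\|^2\le\lambda\|T\|_{1,\pi}$.
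\end{proof}

Let $\Pi$ denote the projection onto the closure of the tame polynomials of all degrees, for vector fields as well as for matrix fields.

\begin{lemma}\label{lem:lip}
The cumulants of $\mu_s$ are tame. If $g$ is an $O(1)$-Lipschitz vector field, then $c_l(g)$ is tame and $\Pi_dg$ is diffuse. In particular $\Pi_dg\to\Pi g$ as $d\to\infty$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:exp}
\sum_{a,b}K_{ab}(\theta^{\otimes a},\theta'^{\otimes b})=\exp\sum_{a,b\ge1}\frac{\kappa_{a+b}(\theta^{\otimes a},\theta'^{\otimes b})}{a!\,b!}.
\end{equation}
Taking logarithms expresses each cut of a cumulant as a finite combination of symmetrized tensor products of the $K_{ab}$. So it has norm $O(1)$. Only the Poincar\'e inequality was used, so the same holds for the vector $(Y,g(Y))$. The tensor $l!\,c_l(g)$ is a block of one of its cumulants.

The coefficients of $\Pi_dg$ are obtained by applying the inverse of $\mathcal K=(K_{ab})_{a,b\le d}$ to $(c_l(g))_{l\le d}$. On coefficients, $\mathcal K$ is self-adjoint, bounded and invertible. By \eqref{eq:exp}, it acts through successive contractions with cumulants, so it preserves the closed space of diffuse coefficients. Its inverse therefore does too.
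\end{proof}

\begin{lemma}\label{lem:ext}
Contraction extends to bounded tensors, with
$$[TKT']\le\|K\|_{op}[T][T'],\qquad\|TKT'\|\le\|K\|_{op}[T]_\pi\|T'\|,$$
where $\pi$ separates the free legs of $T$ from its joined legs. The second bound also holds with the roles of $T$ and $T'$ exchanged.
\end{lemma}

\begin{proof}
For tame $S$, the pairing $\langle TKT',S\rangle$ is the normalized trace of a product of four matrices, of which $K$ and $S$ have norm $O(1)$. So it is $O(\|T\|\|T'\|)$, and it does not depend on the representatives of $T$ and $T'$. Choosing a representative of $T$ adapted to $\pi$ bounds it by $\|K\|_{op}[T]_\pi\|T'\|\|S\|$. We define $TKT'$ as the diffuse tensor $W$ that represents this pairing.

Let $\sigma$ be a cut of $W$ and let $\lambda>\|K\|_{op}[T][T']$. Choosing representatives adapted to the two cuts used in the proof of Lemma \ref{lem:tame}, we get $|\langle W,S\rangle|\le\lambda\|S\|_{1,\sigma}$ for all tame $S$. Take a tame $W'$ with $\|W-W'\|\le\eta$, and let $S=W'-\clip_{\sigma,\lambda}W'$, which is tame. Then $\langle W',S\rangle=\lambda\|S\|_{1,\sigma}+\|S\|^2$, which gives $\|S\|\le\eta$. Letting $\eta\to0$ shows that $[W]_\sigma\le\lambda$.
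\end{proof}

We multiply bounded polynomials by formula \eqref{eq:prod}, whenever each factor keeps a free outer leg. In bounded degree, this product is separately continuous by Lemma \ref{lem:ext}. \emph{Hence multilinear identities between tame polynomials remain true for bounded ones}, as one sees by replacing the arguments one at a time. This applies to associativity, to the Leibniz rule and to the rules for adjoints.

\subsection{Decomposition of a tensor}

The next result separates a tensor into products and a part that is small along prescribed cuts. It is an analogue of the regularity lemmas of Kane \cite{Kan} and of De and Servedio \cite{DS} for scalar Gaussian polynomials. What matters here is that the second part stays bounded.

\begin{proposition}\label{prop:dec}
Let $T$ be bounded, let $\mathcal C$ be a set of cuts, and let $T^\circ$ be the projection of $T$ onto $\bigcap_{\pi\in\mathcal C}\mathcal E_\pi^\perp$. Then $T^\circ$ is bounded, and $[T^\circ]_\pi=0$ for all $\pi\in\mathcal C$.
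\end{proposition}

\begin{proof}
We first show that $\mathcal E_\pi$ is stable under $\clip_{\sigma,\lambda}$ for any two cuts $\pi$ and $\sigma$. For $i=1,2,3$, let $S_i$ be a $\pi$-product with factors $B_i$ and $B_i'$. Let $W$ be the tame tensor with $W_\sigma=(S_1)_\sigma(S_2)_\sigma^*(S_3)_\sigma$.

Suppose that a side of $\pi$ is contained in a side of $\sigma$. Then these legs of $W$ belong to a single factor, which is attached to the rest by one leg, so $W_\pi$ has rank at most $n$. Otherwise $W_\pi$ is the product of two matrices, obtained by contracting the chain $B_1,\bar B_2,B_3$ and the chain $B_1',\bar B_2',B_3'$. Both chains are tame, so their Euclidean norms are $O(\sqrt n)$. In either case $\|W\|_{1,\pi}<\infty$, and $W\in\mathcal E_\pi$ by Lemma \ref{lem:tame}.

It follows by induction and continuity that if $S$ is a finite sum of $\pi$-products, then $S_\sigma\phi(S_\sigma^*S_\sigma)$ lies in $\mathcal E_\pi$ for every polynomial $\phi$. By uniform approximation this holds for continuous $\phi$, which proves stability.

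Let $P_\pi$ be the projection onto $\mathcal E_\pi$. If $[T]_\sigma\le\lambda$, then $\clip_{\sigma,\lambda}P_\pi T$ lies in $\mathcal E_\pi$ and is at least as close to $T$ as $P_\pi T$ is. So the two are equal, and
\begin{equation}\label{eq:contr}
[P_\pi T]_\sigma\le[T]_\sigma.
\end{equation}
For diffuse $S$, the tensor $S-\clip_{\sigma,\lambda}S$ lies in $\mathcal E_\sigma$ by Lemma \ref{lem:tame}. It tends weakly to $P_\sigma S$ as $\lambda\to0$, since $\clip_{\sigma,\lambda}S$ has inner product $O(\lambda)$ with any $\sigma$-product. By stability, $P_\sigma$ thus maps $\mathcal E_\pi$ into itself, which means that $P_\sigma$ and $P_\pi$ commute. Hence $T^\circ=\prod_{\pi\in\mathcal C}(I-P_\pi)T$, and this is bounded by \eqref{eq:contr}.

Finally, for $\pi\in\mathcal C$, the tensor $S=T^\circ-\clip_{\pi,\lambda}T^\circ$ lies in $\mathcal E_\pi$. So $\|S\|^2\le\langle T^\circ,S\rangle=0$ for every $\lambda>0$.
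\end{proof}

\subsection{Matrix polynomials}

Let $\mathcal N$ be the $*$-algebra of bounded polynomials with values in $n\times n$ matrices. A cut of a coefficient is \emph{mixed} if each side contains one outer leg and at least one inner leg. We say that $M=T[A_j]\in\mathcal N$ is \emph{regular} if $[T]_\pi=0$ for all mixed cuts. This is automatic when $j\le1$. Let $\mathcal N_0\subset\mathcal N$ be the algebra generated by the regular polynomials. Since adjoints of regular polynomials are regular, it is generated by the Hermitian ones.

\begin{lemma}\label{lem:dense}
Every element of $\mathcal N$ of degree at most $j$ is a limit of elements of $\mathcal N_0$ of degree at most $j$.
\end{lemma}

\begin{proof}
We use induction on $j$. Apply Proposition \ref{prop:dec} to the top coefficient $T$ and to the set of mixed cuts. This set is invariant under permutations of the inner legs, so $T^\circ$ is symmetric in them and $T^\circ[A_j]$ is regular. The tensor $T-T^\circ$ is a limit of sums of $\pi$-products $S$ with $\pi$ mixed. By \eqref{eq:prod}, each $S[A_j]$ is, up to tame terms of lower degree, the product of two tame matrix polynomials of degrees $a$ and $j-a$ with $0<a<j$. We conclude by the induction hypothesis and separate continuity.
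\end{proof}

Whatever its degree, a regular polynomial has exponential tails. The argument is that of matrix Poincar\'e inequalities \cite{ABY}.

\begin{lemma}\label{lem:tail}
Let $M$ be regular and Hermitian. There is a constant $C$ such that $\|(\nabla^lM)G\|\le C\|G\|$ for all $l\ge1$ and $G\in\mathcal N$, and $\|M^m\|\le C^mm!$ for all $m$.
\end{lemma}

\begin{proof}
We have $\|(\nabla^lM)G\|^2=\langle\Gamma G,G\rangle$ with $\Gamma=\sum_{i_1,\dots,i_l}(\partial_{i_1}\cdots\partial_{i_l}M)^2$. Expand $\Gamma$ by \eqref{eq:prod}. In each term, each of the two copies of $T$ has one outer leg and at least $l$ inner legs joined. If one of them also has a free inner leg, the cut between its free and joined legs is mixed, and the term vanishes by Lemma \ref{lem:ext}. So $\Gamma$ is a bounded constant matrix, which proves the first claim.

Next, $\nabla(M^m)$ is the sum of the fields $D_a=(M^a\,\partial_iM\,M^{m-1-a})_i$ for $0\le a<m$. Since $\|D_a\|^2=\langle D_{a-1},D_{a+1}\rangle$, the sequence $\|D_a\|$ is convex. At both ends it is $O(\|M^{m-1}\|)$ by the first claim. The mean $Q=\E M^m$ satisfies $\|Q\|^2=\langle M^{m-1},MQ\rangle=O(\|M^{m-1}\|\|Q\|)$ by Lemma \ref{lem:ext}. These constants do not depend on $m$, so the Poincar\'e inequality gives $\|M^m\|\le Cm\|M^{m-1}\|$.
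\end{proof}

Matrix fields with uniformly bounded operator norm form a von Neumann algebra $\mathcal R$ with trace $\tau=\lim n^{-1}\E\tr$, namely a tracial ultraproduct \cite{SS}. Let $\|\cdot\|_q$ be the norm of $L^q(\mathcal R,\tau)$. If $F$ is a tame matrix polynomial, then so is $F^*F$, hence $\E\tr(F^*F)^2=O(n)$ and $F\in L^2(\mathcal R)$. It follows that $\mathcal N\subset L^2(\mathcal R)$. The product of $\mathcal N$ agrees with the product $L^2\times L^2\to L^1$ on tame polynomials, hence everywhere by separate continuity. In particular $\mathcal N\subset L^q(\mathcal R)$ for all finite $q$.

\begin{proposition}\label{prop:cond}
Let $G$ be a matrix field with $\|G\|_{op}\le1$ everywhere. There are $J_i,U_i\in\mathcal N_0$ such that $J_i\to\Pi G$ and $J_i^*J_i+U_i^*U_i\to I$ in the norm $\|\cdot\|$.
\end{proposition}

\begin{proof}
Let $\mathcal M\subset\mathcal R$ be the von Neumann algebra generated by the bounded functions of the regular Hermitian polynomials. By Lemma \ref{lem:tail}, the spectral distribution of such a polynomial $M$ has an exponential moment. So every bounded function of $M$ is a limit of polynomials in $M$, in any $L^q$ with $q$ finite. By H\"older's inequality and Kaplansky's density theorem, $\mathcal M$ lies in the $L^4$ closure of $\mathcal N_0$. Conversely $\mathcal N_0\subset L^2(\mathcal M)$.

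With Lemma \ref{lem:dense}, this shows that the range of $\Pi$ is $L^2(\mathcal M)$. Hence $J=\Pi G$ is the conditional expectation of $G$ onto $\mathcal M$, and has operator norm at most $1$. It remains to approximate $J$ and $(I-J^*J)^{1/2}$ in $L^4$ by elements of $\mathcal N_0$.
\end{proof}

\subsection{Action on vector fields}

Multiplication of a vector field by a matrix field does not pass to the limit. For instance, when $n\to\infty$ the matrix $xx^t/n$ has norm $0$, although it acts nontrivially on the field $x$. For polynomials, the terms of \eqref{eq:prod} responsible for this are those where the vector keeps no free leg, and we discard them. For a tame matrix polynomial $M$ with coefficients $T_l$ and a vector field $v$, let
$$M\diamond v=Mv-\sum_a\nabla^aM\cdot c_a(v),$$
where all legs of $c_a(v)$ are contracted. The inner product of the subtracted sum with $v'$ is $\sum_{a,l}\langle T_{l+a}\cdot c_a(v),c_l(v')\rangle$. Hence, for each term of the sequence, the adjoint of $M\diamond$ is $M^*\diamond$.

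When $v$ is a polynomial, $M\diamond v$ is given by the terms of \eqref{eq:prod} with $i'\ge1$, all of which are contractions. So the operation extends to bounded $M$ and $v$, its values are bounded, and
\begin{equation}\label{eq:leib}
\E(M\diamond v)=0,\qquad\nabla(M\diamond v)=M\nabla v+(\nabla M)\diamond v.
\end{equation}
Here $(\nabla M)\diamond v$ stands for $(\partial_iM\diamond v)_i$. We use the following operator form of Carleman's condition, due to Nussbaum \cite{Nus}.

\begin{theorem*}
Let $L$ be a symmetric operator with a dense invariant domain. If every $v$ in the domain satisfies $\sum_m\|L^mv\|^{-1/m}=\infty$, then $L$ is essentially self-adjoint.
\end{theorem*}

\begin{lemma}\label{lem:esa}
If $M$ is regular and Hermitian, then $M\diamond$, defined on bounded vector polynomials, is essentially self-adjoint in the range of $\Pi$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:leib} and the Poincar\'e inequality to $\nabla^lM$ gives
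$$\|(\nabla^lM)\diamond v\|\le R\|(\nabla^lM)\nabla v\|+R\|(\nabla^{l+1}M)\diamond v\|.$$
By downward induction on $l$ and Lemma \ref{lem:tail}, we get $\|(\nabla M)\diamond v\|\le C\|\nabla v\|$. So the Jacobians $G_m$ of the iterates $v_m=(M\diamond)^mv$ satisfy
\begin{equation}\label{eq:rec}
\|G_{m+1}\|\le\|MG_m\|+C\|G_m\|.
\end{equation}

We also need a crude bound in $L^4$. For a polynomial $F$ with coefficients $T_l$, set $[F]=\sum_lR^l[T_l]$, omitting $l=0$ for vector fields. By \eqref{eq:prod} and Lemma \ref{lem:ext}, polynomials of degrees $j$ and $k$ satisfy
$$[FF']\le\binom{j+k+2}{j+1}[F][F'],$$
and the same holds for $\diamond$. As $v_m$ has degree $O(m)$, this gives $[G_m]\le[v_m]\le m^{O(m)}$ for $m\ge2$. Then
$$\|G_m\|_4^2=\|G_m^*G_m\|\le[G_m^*G_m]\le m^{O(m)}.$$
By Lemma \ref{lem:tail}, $\|M1_{|M|>t}\|_4=O(e^{-ct})$ for some $c>0$. Taking for $t$ a large multiple of $m\log m$, we obtain
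$$\|MG_m\|\le t\|G_m\|+\|M1_{|M|>t}\|_4\|G_m\|_4\le t\|G_m\|+1.$$
With \eqref{eq:rec} this yields $\|v_m\|\le R\|G_m\|\le(Cm\log m)^m$. Since $\sum1/(m\log m)$ diverges, Nussbaum's theorem applies.
\end{proof}

We can now prove the estimate announced in the outline. Let
$$\rho(s)=\|b_s-\Pi b_s\|,$$
and call $s$ \emph{good} if $\liminf_d\|\nabla\Pi_db_s\|<\infty$.

\begin{proposition}\label{prop:key}
Let $s$ be good and let $\|G\|_{op}\le1$ everywhere. There are $J_i\in\mathcal N_0$ with $J_i\to\Pi G$ and
$$\limsup_i\|(I-\Pi)\nabla^*J_i\|\le\rho(s).$$
\end{proposition}

\begin{proof}
For $J,J'\in\mathcal N$, set $\beta(J,J')=\langle(I-\Pi)\nabla^*J,\nabla^*J'\rangle$. Let $h(M,J)=\sum_i\partial_iM\diamond(Je_i)$. This is given by contractions, so it is a bounded vector polynomial when $M$ and $J$ are bounded.

Suppose first that $M$ and $J$ are tame. Then $M\nabla^*J=\nabla^*(MJ)+\sum_i(\partial_iM)Je_i$. Integrating by parts gives $c_0(\nabla^*J)=0$ and
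$$\nabla^aM\cdot c_a(\nabla^*J)=\sum_i\nabla^{a-1}\partial_iM\cdot c_{a-1}(Je_i).$$
Hence $M\diamond\nabla^*J=\nabla^*(MJ)+h(M,J)$. Taking adjoints, we get for tame $v$ and $J'$:
\begin{align}
\langle\nabla^*(MJ)+h(M,J),\,v\rangle&=\langle\nabla^*J,\,M^*\diamond v\rangle,\label{eq:i1}\\
\langle\nabla^*(MJ)+h(M,J),\,\nabla^*J'\rangle&=\langle\nabla^*J,\,\nabla^*(M^*J')+h(M^*,J')\rangle.\label{eq:i2}
\end{align}
By \eqref{eq:bern} and separate continuity, both identities hold for bounded polynomials.

Now let $M$ be regular and Hermitian. By \eqref{eq:i1}, the adjoint of $M\diamond$ in the range of $\Pi$ is defined at $\Pi\nabla^*J$, and sends it to $\Pi\nabla^*(MJ)+h(M,J)$. By Lemma \ref{lem:esa} this adjoint is symmetric, so
$$\langle\Pi\nabla^*(MJ)+h(M,J),\,\nabla^*J'\rangle=\langle\nabla^*J,\,\Pi\nabla^*(MJ')+h(M,J')\rangle.$$
Subtracting this from \eqref{eq:i2} gives $\beta(MJ,J')=\beta(J,MJ')$. Moving one generator at a time, we deduce that $\beta(J,J)=\beta(J^*J,I)$ for all $J\in\mathcal N_0$.

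For $B\in\mathcal N$, Lemma \ref{lem:lip} gives $\beta(B,I)=\lim_d\langle B,\nabla b_s-\nabla\Pi_db_s\rangle$. Since $s$ is good, this is $O(\|B\|)$ uniformly in the degree of $B$. With $J_i$ and $U_i$ as in Proposition \ref{prop:cond}, we conclude that
\[\beta(J_i,J_i)\le\beta(J_i^*J_i+U_i^*U_i,I)\longrightarrow\beta(I,I)=\rho(s)^2.\qedhere\]
\end{proof}

\subsection{The heat flow}\label{sec:heat}

We now let $s$ vary, starting with large values. Let $H_l$ be the Appell polynomials of $\sqrt sZ$, evaluated at $\sqrt sZ$. These are Hermite polynomials: they are orthogonal, and $\|T[H_l]\|^2=s^l\|T\|^2/l!$ for symmetric $T$.

\begin{lemma}\label{lem:large}
Let $g$ be a Lipschitz vector field, and write $\E[g(Y)\,|\,Z]=\sum_lT_l[H_l]$. Let $q=\sum_{l\le s/4}T_l[H_l]$ and $p=\sum_{l\le s/4}T_l[A_l]$. Then
$$\|g(Y)-q\|\le3\|\nabla g\|,\qquad\|p(Y)-q\|\le2\|\nabla g\|.$$
The second bound still holds, for the same $T_l$, if $Y$ and $A_l$ are built from another measure with Poincar\'e constant at most $1$.
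\end{lemma}

\begin{proof}
By the Poincar\'e inequality for $X$, $g(Y)$ is within $\|\nabla g\|$ of $\E[g(Y)\,|\,Z]$. Differentiating the latter in $Z$ gives $\sum_ll\,s^l\|T_l\|^2/l!\le s\|\nabla g\|^2$. So the terms with $l>s/4$ have total norm at most $2\|\nabla g\|$.

Next, $A_l(Y)$ is the symmetrization of $\sum_iA_i^\mu(X)\otimes H_{l-i}$, where the $A_i^\mu$ are the Appell polynomials of $\mu$. The terms of $p(Y)$ with $i=0$ add up to $q$. By \eqref{eq:appell} for $\mu$, those with a given $i\ge1$ have total squared norm at most
$$\sum_{i\le l\le s/4}\frac{s^{l-i}\|T_l\|^2}{(l-i)!}\le\sum_{l\le s/4}\Big(\frac ls\Big)^i\,\frac{s^l\|T_l\|^2}{l!}\le4^{1-i}\|\nabla g\|^2.$$
Summing the norms over $i$ concludes the proof.
\end{proof}

By \eqref{eq:hess}, the field $b_s-x/s$ has Jacobian $-C_s/s^2$, and $\|C_s\|^2\le s$. So Lemmas \ref{lem:lip} and \ref{lem:large} give
\begin{equation}\label{eq:rho}
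\rho(s)\le5s^{-3/2}.
\end{equation}

Fix $a>0$. The flow of $\dot y=b_s(y)/2$ carries $\mu_a$ to $\mu_s$ \cite{KM,KP}. Given a smooth $1$-Lipschitz vector field $g_a$, let $g_s$ be its extension that is constant along trajectories. Along a trajectory, the derivative of $\nabla g_s$ is $-\frac12\nabla g_s\nabla b_s$. Since $\nabla b_s\ge0$, each $g_s$ is $1$-Lipschitz for $s\ge a$. Moreover \eqref{eq:hess} gives $\frac d{ds}\|\nabla g_s\|^2\le-\|\nabla g_s\|^2/s+1/s^2$, so that
\begin{equation}\label{eq:decay}
\|\nabla g_s\|^2\le\frac{a+\log(s/a)}s.
\end{equation}

Let $p_s$ be the polynomial with fixed real coefficients $T=(T_l)_{l\le d}$ in the Appell basis of $\mu_s$. Then $\partial_sp_s=-\frac12\Delta p_s$, so its derivative along trajectories is $\frac12\nabla^*\nabla p_s$. Hence
\begin{equation}\label{eq:flow}
\frac d{ds}\|p_s\|^2=\|\nabla p_s\|^2,\qquad\frac d{ds}\langle g_s,p_s\rangle=\frac12\langle\nabla g_s,\nabla p_s\rangle,
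\end{equation}
while $\langle b_s,p_s\rangle=\tr T_1/n$ is constant. For $c=(c_l(F))_{l\le d}$, we have $\|\Pi_dF\|^2=\langle c,\mathcal K^{-1}c\rangle$. Differentiating this expression gives
\begin{align}
\frac d{ds}\|\Pi_db_s\|^2&=-\|\nabla\Pi_db_s\|^2,\label{eq:db}\\
\frac d{ds}\|\Pi_dg_s\|^2&=\langle\nabla g_s-\nabla\Pi_dg_s,\,\nabla\Pi_dg_s\rangle.\label{eq:dg}
\end{align}

These identities hold for each term of the sequence. They pass to the limit because, for fixed $d$, second derivatives in $s$ are uniformly bounded on compact intervals. Indeed, $\mathcal K$ is a polynomial in $s$ with bounded coefficients and bounded inverse. Also, the derivative of $\langle\nabla g_s,\nabla p_s\rangle$ is
$$\tfrac12\langle\nabla g_s,\nabla^*\nabla(\nabla p_s)\rangle-\tfrac12\langle\nabla g_s\nabla b_s,\nabla p_s\rangle,$$
which is $O(\|T\|)$ by \eqref{eq:bern}.

Since $\|b_a\|^2\le1/a$, integrating \eqref{eq:db} and using Fatou's lemma shows that almost every $s$ is good.

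\begin{proposition}\label{prop:all}
For every $a>0$, every smooth $1$-Lipschitz vector field $g_a$ satisfies $\Pi g_a=g_a$ under $\mu_a$.
\end{proposition}

\begin{proof}
Let $e(s)=\|g_s-\Pi g_s\|^2$. It tends to $0$ at infinity, by Lemma \ref{lem:large} and \eqref{eq:decay}. Let $G=\Pi\nabla g_s$ and $P=\nabla\Pi_dg_s$. As $P$ is diffuse, the right side of \eqref{eq:dg} equals $\langle G-P,P\rangle$. For any $J\in\mathcal N$,
\begin{equation}\label{eq:sq}
\langle G-P,P\rangle\le|\langle G-P,J\rangle|+\tfrac14\|G-J\|^2,
\end{equation}
because $\mathrm{Re}\langle u,v\rangle\le\frac14\|u+v\|^2$. As $d\to\infty$,
$$\langle G-P,J\rangle=\langle g_s-\Pi_dg_s,\nabla^*J\rangle\longrightarrow\langle g_s-\Pi g_s,(I-\Pi)\nabla^*J\rangle.$$
So for good $s$, Proposition \ref{prop:key} gives
$$\limsup_d\frac d{ds}\|\Pi_dg_s\|^2\le\sqrt{e(s)}\,\rho(s).$$
Taking $J=0$ in \eqref{eq:sq} shows that these derivatives are at most $1/4$, so Fatou's lemma applies on compact intervals. Since $\|g_s\|$ is constant, we obtain
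$$e(s)\le u(s):=\int_s^\infty\sqrt e\,\rho.$$
From $-u'\le\sqrt u\,\rho$ it follows that
\begin{equation}\label{eq:gron}
\sqrt{e(a)}\le\tfrac12r(a),\qquad\text{where } r(a)=\int_a^\infty\rho.
\end{equation}

Apply this to $g_a=2ab_a-x$, which is $1$-Lipschitz by \eqref{eq:hess}. We get $4a\rho(a)\le r(a)$ for all $a>0$, which means that $a^{1/4}r(a)$ is nondecreasing. But $r(a)\le10a^{-1/2}$ by \eqref{eq:rho}. So $r$ vanishes identically, and \eqref{eq:gron} gives $e(a)=0$ for every $g_a$.
\end{proof}

Suppose now that Theorem \ref{thm:approx} fails for some $\varepsilon$, and take a sequence of counterexamples with degrees tending to infinity. We may assume that the maps $g$ are smooth and vanish at $0$. Let $a=\varepsilon^2/4$. Proposition \ref{prop:all} provides polynomials $p$ of a fixed degree with $\|g-p\|<\varepsilon/2$ under $\mu_a$. The maps $x\mapsto\E\,p(x+\sqrt aZ)$ are polynomials of the same degree. Their distance to $g$ under $\mu$ is less than $\varepsilon/2+\sqrt a=\varepsilon$, a contradiction.

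\section{Proof of Theorem \ref{thm:main}}

If the theorem fails, there is a sequence of pairs $(\mu,\nu)$ with $W_2(\mu,\nu)/\sqrt n$ bounded away from $0$, and $\|\kappa_l(\mu)-\kappa_l(\nu)\|=0$ in the limit for every $l$. As before, we may assume that both measures are centered and have Poincar\'e constant at most $1$. We mark objects built from $\nu$ with a tilde.

The cumulants of $\mu_s$ and $\nu_s$ agree in the limit. By \eqref{eq:exp} and Lemma \ref{lem:ext}, the matrices $K_{ab}$ and $\tilde K_{ab}$ therefore act in the same way on diffuse coefficients. So sending a diffuse polynomial for $\nu_s$ to the polynomial for $\mu_s$ with the same coefficients preserves inner products and commutes with $\nabla$. This defines an isometry $\iota$ from the range of $\tilde\Pi$ onto the range of $\Pi$. Since $\Pi\nabla^*J$ is determined by the pairings $\langle J,\nabla v\rangle$ with tame polynomials $v$, we have
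\begin{equation}\label{eq:iota}
\iota\tilde\Pi\tilde\nabla^*(\iota^{-1}J)=\Pi\nabla^*J\qquad(J\in\mathcal N).
\end{equation}

Fix $a>0$. Let $g_s$ and $\tilde g_s$ be obtained by transporting the identity map from time $a$ along the two flows. They push $\mu_s$ to $\mu_a$ and $\nu_s$ to $\nu_a$. By Proposition \ref{prop:all}, they lie in the ranges of $\Pi$ and $\tilde\Pi$.

\begin{lemma}\label{lem:same}
For all $s\ge a$, we have $g_s=\iota\tilde g_s$.
\end{lemma}

\begin{proof}
The difference $f_s=g_s-\iota\tilde g_s$ vanishes at $s=a$, and $c_l(f_s)=c_l(g_s)-\tilde c_l(\tilde g_s)$. These tensors are tame, so $P=\nabla\Pi_df_s$ is diffuse. Let $G=\Pi\nabla g_s-\iota\tilde\Pi\nabla\tilde g_s$. Differentiating $\langle c,\mathcal K^{-1}c\rangle$ as in \eqref{eq:dg}, and using \eqref{eq:flow} for both measures, gives
$$\frac d{ds}\|\Pi_df_s\|^2=\langle G-P,P\rangle.$$
For $J\in\mathcal N$, \eqref{eq:iota} gives $\langle G-P,J\rangle=\langle f_s-\Pi_df_s,\Pi\nabla^*J\rangle$, which tends to $0$ as $d\to\infty$. We may take $J$ arbitrarily close to $G$ in \eqref{eq:sq}. So the above derivatives, which are at most $\|G\|^2/4\le1$, have a nonpositive upper limit. By Fatou's lemma, $\|f_s\|\le\|f_a\|=0$.
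\end{proof}

Couple $Y=X+\sqrt sZ$ and $\tilde Y=\tilde X+\sqrt sZ$ by using the same $Z$. Let $q$ and $\tilde p$ be given by Lemma \ref{lem:large} for $\tilde g_s$, and let $\eta=\|\nabla\tilde g_s\|$. The coefficients of $\tilde p$ are multiples of blocks of cumulants of $(Z,\tilde g_s(\tilde Y))$, so they are tame as in Lemma \ref{lem:lip}. By Lemma \ref{lem:same}, $p=\iota\tilde p$ satisfies $\|g_s-p\|=\|\tilde g_s-\tilde p\|\le5\eta$. Hence
$$\|g_s(Y)-\tilde g_s(\tilde Y)\|\le\|g_s-p\|+\|p(Y)-q\|+\|q-\tilde g_s(\tilde Y)\|\le10\eta.$$
The two vectors on the left have laws $\mu_a$ and $\nu_a$, and $\eta\to0$ as $s\to\infty$ by \eqref{eq:decay}. So $\lim W_2(\mu_a,\nu_a)/\sqrt n=0$. Therefore $\lim W_2(\mu,\nu)/\sqrt n\le2\sqrt a$ for every $a>0$, which is the desired contradiction.

\section{Proofs for Sections \ref{sec:ker} and \ref{sec:clust}}

We return to a fixed dimension and to unnormalized norms. Let $A_l$ be the Appell polynomials of a measure $\pi$, and let $\beta_l=|\int A_l\,d\nu|$ for another measure $\nu$. Expanding $\Lambda_\nu(\theta)-\Lambda_\pi(\theta)=\log\sum_l\theta^{\otimes l}[\int A_l\,d\nu]$ gives
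\begin{equation}\label{eq:cum}
|\kappa_l(\nu)-\kappa_l(\pi)|=O(\lambda^l)\quad\text{for } l\le d,\qquad\text{where }\lambda=\max_{1\le l\le d}\beta_l^{1/l}.
\end{equation}

\subsection{Proof of Corollary \ref{cor:ker}}

Take $\pi=\mu$. By Theorem \ref{thm:main} and \eqref{eq:cum}, $\lambda=\Omega(n^{1/(2d)})$. Choose $l\le d$ and a symmetric unit tensor $T$ such that $q=T[A_l]$ has mean $\lambda^l$ under $\nu$. The mean of $\nabla^iq$ under $\nu$ has norm at most $\lambda^{l-i}$, so iterating the Poincar\'e inequality gives $\Var_\nu q=O(\lambda^{2l-2})$. Also $\int q^2d\mu=O(1)$, as in \eqref{eq:appell}.

Let $f(x)=q(x)e^{-|x|^2/(2n)}$. By Jensen's inequality, the exponential has mean at least $1/e$ under $\nu$. Hence for large $n$,
$$\int f\,d(\nu-\mu)\ge\lambda^l/e-O(\lambda^{l-1})\ge1.$$
If $q=\sum_iQ_i[x^{\otimes i}]$ with $Q_i$ symmetric, the squared norm of $f$ in the reproducing kernel Hilbert space of $h$ is $\sum_ii!\,n^i|Q_i|^2$. This is $n^{O(d)}$, because the moments of $\mu$ of order at most $d$ are. Since $D_h$ is the dual norm, the corollary follows.

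\subsection{Proof of Theorem \ref{prop:none}}
\makeatletter\def\@currentlabel{3}\makeatother\label{prop:none}

Let $\pi$ be the mixture formed by a subset of the components. Let $P$ be the largest value of $\Var_\pi q/\int|\nabla q|^2d\pi$ over polynomials of degree at most $d$. For a single component, $P=O(1)$. In general, the proof of \eqref{eq:appell} gives $\int T[A_l]^2d\pi\le P^l|T|^2$. By the Cauchy--Schwarz inequality, each component of $\pi$ then has $\lambda=O(\sqrt P)$ in \eqref{eq:cum}. So if there are at least two components, Theorem \ref{thm:main} gives $P=\Omega(n^{1/d})$.

For each component, take an orthonormal basis of the polynomials of degree at most $d$. It has $O(n^d)$ elements, whose fourth moments are $O(1)$ by \eqref{eq:cw}. With $\Omega(N)$ sample points, the empirical Gram matrix is thus at expected squared distance $O(n^{2d}/N)=O(1/n)$ from the identity. It follows that with probability tending to $1$, all the variances and Dirichlet energies above are within a constant factor of their empirical versions.

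Suppose that the algorithm is run on samples from $\pi$. Then it stops exactly when $\pi$ has one component. Otherwise it finds a polynomial $q$ which, when scaled so that $\int|\nabla q|^2d\pi=1$, has variance $\Omega(n^{1/d})$ under $\pi$ and $O(1)$ under each component. So the means $m_i=\int q\,d\mu_i$ span an interval of length $\Omega(n^{1/(2d)})$. By \eqref{eq:cw},
$$\mu_i\{|q-m_i|>u\}=O\big(\exp(-\Omega(u^{1/d}))\big).$$
With probability tending to $1$, the second sample meets every component of $\pi$, and each of its values is within $n^{1/(4d)}$ of the corresponding mean. The threshold $t$ is then at distance $\Omega(n^{1/(2d)})$ from every $m_i$, and has means on both sides. So it splits the components into two nonempty groups, with error probability $\exp(-\Omega(n^{1/(2d^2)}))$.

This error is smaller than any power of $n$. Hence, with probability tending to $1$, the samples used in the two recursive calls can be coupled with exact samples from the two smaller mixtures. By induction, the algorithm ends after $k-1$ splits, and the theorem follows.

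\end{document}
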